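# A Short Proof of the Dual Network Structure of a Stochastic Integer Program for the Ground Holding Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Ball, Hoffman, Odoni and Rifkin: the constraint matrix of their static stochastic ground holding model is dual network, for any number of time periods and scenarios. We rewrite the model in cumulative totals. Every variable, and the left-hand side of every constraint, then becomes a difference of two totals, and these differences are the arcs of the required network. One cancellation replaces the block matrices and the pivot calculation of the original argument. We also derive total unimodularity and, for integral supplies and demands, integrality of the linear programming relaxation and solvability in polynomial time.

## 1 Introduction

We consider the stochastic inventory model of Ball, Hoffman, Odoni and Rifkin [1]. It has time periods $t=1,\dots,T$ and demand scenarios $q=1,\dots,Q$, where scenario $q$ occurs with probability $p_q$. In period $t$, a supply of $S_t$ units of a commodity arrives in state 1. Units must be converted to state 2 before they can leave, and under scenario $q$ at most $D_{tq}$ units can leave in period $t$. Conversions are fixed before the scenario is known. The variables are:

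$$
\begin{aligned}
x_t &= \text{quantity converted in period } t,\\
y_t &= \text{state 1 stock at the end of period } t,\\
z_{tq} &= \text{state 2 stock at the end of period } t \text{ under scenario } q.
\end{aligned}
$$

With holding costs $a_t$ and $r_t$, conversion costs $c_t$, and the convention $y_0=z_{0q}=0$, the model is

$$\text{Min}\ \sum_{t=1}^{T}\Big(a_ty_t+c_tx_t+\sum_{q=1}^{Q}p_qr_tz_{tq}\Big)\tag{1}$$

subject to, for all $t$ and $q$,

$$x_t+y_t-y_{t-1}=S_t,\tag{2}$$

$$z_{t-1,q}+x_t-z_{tq}\le D_{tq},\tag{3}$$

$$x_t,\ y_t,\ z_{tq}\ge 0.\tag{4}$$

As in [1], SGHP denotes this program with all variables required to be integers.

The main theorem of [1] states that the coefficient matrix of (2)–(3) is dual network. Our purpose is to prove it, for all $T$ and $Q$, by a single substitution. Section 2 uses the ground holding application to motivate the substitution and reviews earlier work. Section 3 contains the proofs. Section 4 writes out the resulting minimum cost flow problem.

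## 2 Application to Ground Holding Problem

When bad weather threatens the arrival capacity of an airport, inbound flights can be delayed before take-off so that they need not queue in the air. In this setting, $S_t$ counts the flights scheduled to arrive in period $t$, and $D_{tq}$ is the landing capacity under weather scenario $q$. The planner admits $x_t$ flights to the airspace around the airport in period $t$. The ground queue is $y_t$ and the airborne queue is $z_{tq}$. A period of delay costs $a_t=g$ on the ground and $r_t=a$ in the air, and $c_t=0$.

A flight passes three checkpoints: it becomes due, it is admitted, and it lands. Suppose that we keep a running count at each one:

$$
\begin{aligned}
v_t &= \text{flights due by the end of period } t,\\
u_t &= \text{flights admitted by the end of period } t,\\
w_{tq} &= \text{flights landed by the end of period } t \text{ under scenario } q.
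\end{aligned}
$$

The length of a queue is the difference between the counts at its two ends. The traffic through a checkpoint in one period is the difference between two successive counts there. Constraints (2)–(4) concern only queue lengths and traffic through checkpoints, so each of them restricts a difference of two counts. This is the idea of the proof, although the algebra below does not depend on the interpretation.

Stochastic ground holding with capacity scenarios was studied by Richetta and Odoni [10]. The aggregate model of [1] grew out of the theses of Hoffman [7] and Rifkin [11]. Kotnyek and Richetta [9] related the two models and proved integrality for the earlier one under marginally nondecreasing ground holding costs. Kong, Schaefer and Ahmed [8] gave sufficient conditions for two-stage stochastic programs to be totally unimodular. Estes and Ball [6] studied the strength of formulations for dynamic ground holding.

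Cumulative variables are a standard device. Bertsimas and Stock Patterson [3] use them for individual flights. Bartholdi, Orlin and Ratliff [2] use partial sums to expose network structure in cyclic scheduling. Conforti, Di Summa, Eisenbrand and Wolsey [5] use related substitutions to bring mixing and lot-sizing sets into dual network form.

The closest work is the proof in [1] itself. It specifies three families of blocks, assembles them into a $T\times 2T$ block matrix, and states that pivoting along the diagonal produces the dual constraint matrix. The reader is left to verify the outcome of these $T(Q+2)$ pivots. We reach the same network, but we derive it from the model in such a way that the outcome of the pivots is known in advance. This derivation is our contribution. The comparison is with the March 2000 manuscript of [1], which contains the only earlier proof of the theorem whose text we have examined. We know of no shorter earlier proof.

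## 3 Theoretical Results

In this section, we prove the results of [1] under their original numbers. The main result is Theorem 2, whose proof needs only the definitions that follow.

Call a $(0,1,-1)$ matrix an *incidence matrix* if no column has more than one $+1$ or more than one $-1$. Its rows are the nodes of a directed graph, and each column is an arc from its $-1$ to its $+1$. One extra node, the *root*, supplies any missing endpoint. A *simplex pivot* on a nonzero entry $(i,j)$ scales row $i$ and adds multiples of it to the other rows, so that column $j$ becomes the $i$th unit vector. Following [1], a *network matrix* is an incidence matrix, or a matrix obtained from one by simplex pivots.

Let $C$ be the coefficient matrix of (2)–(3), with the $x$ columns first, then the $y$ columns, then the $z$ columns. With slack columns included, the primal and dual constraint matrices are $(I,C)$ and $(I,C^{\top})$.

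We first record why one must pass to the dual. The argument is a condensed form of the spanning tree argument in [1], where the hypothesis $T\ge2$ is tacit.

**Theorem 1** *If $T\ge 2$ and $Q\ge 2$, then $(I,C)$ is not a network matrix.*

**Proof.** Suppose that $(I,C)$ is obtained from an incidence matrix by pivots. Pivots preserve linear relations among columns. The slack columns are a basis, so their arcs form a spanning tree. Every other arc is a signed sum of the tree arcs on the path between its ends. Hence the nonzero entries of each column of $C$ mark a path in the tree.

Let $e_{t0}$ and $e_{tq}$ be the tree arcs belonging to constraints (2) and (3). The columns $x_1$ and $x_2$ give arc-disjoint paths

$$P_1=\{e_{10},\dots,e_{1Q}\},\qquad P_2=\{e_{20},\dots,e_{2Q}\}.$$

The columns $y_1,z_{11},\dots,z_{1Q}$ give the paths $\{e_{1q},e_{2q}\}$ for $q=0,\dots,Q$, so every arc of $P_1$ has an end on $P_2$. Two arc-disjoint paths in a tree share at most one node. Thus all $Q+1\ge3$ arcs of $P_1$ meet at one node, which is impossible in a path. ■

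**Theorem 2** *For all $T,Q\ge1$, the dual constraint matrix $M=(I,C^{\top})$ of SGHP is a network matrix.*

**Proof.** Introduce variables $u_t,v_t,w_{tq}$ for $1\le t\le T$ and $1\le q\le Q$, put $u_0=v_0=w_{0q}=0$, and substitute

$$x_t=u_t-u_{t-1},\qquad y_t=v_t-u_t,\qquad z_{tq}=u_t-w_{tq}.\tag{5}$$

The last two equations also hold at $t=0$. In the left-hand sides of (2) and (3), the $u$ terms cancel:

$$x_t+y_t-y_{t-1}=v_t-v_{t-1},\qquad z_{t-1,q}+x_t-z_{tq}=w_{tq}-w_{t-1,q}.\tag{6}$$

Write (5) as $\xi=\pi B$, where $\xi=(x,y,z)$ and $\pi=(u,v,w)$ are row vectors indexed alike, with $t$ running from $1$ to $T$. Define $N=BM$. The entries of $\xi M$ are the left-hand sides of (5) and (6). Since $\xi M=\pi N$, the columns of $N$ are the coefficient vectors of the right-hand sides. Each of these has one $+1$, at most one $-1$, and no other nonzero entry. So $N$ is an incidence matrix.

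By (5), $B$ is upper triangular with diagonal entries $\pm1$. We may therefore pivot successively on the diagonal entries of $N=(B,\,BC^{\top})$. This is Gauss–Jordan elimination on $B$, and it ends at $B^{-1}N=M$. ■

The network can be read directly from the proof. Its nodes are the counts, with all counts at time 0 merged into the root. The differences in (5) form a spanning tree: the path $u_0,u_1,\dots,u_T$, with leaves $v_t,w_{t1},\dots,w_{tQ}$ attached to $u_t$ for each $t\ge1$. The differences in (6) join each leaf to its counterpart in the preceding period.

The conventions used to form the dual do not matter. Negating a constraint reverses an arc, and splitting an equation into two inequalities adds an opposite arc. For $Q=T=2$, we recover the blocks displayed in [1] by negating (3) and grouping by period, with rows ordered $v_t,u_t,w_{t1},w_{t2}$ and tree columns ordered $y_t,z_{t1},z_{t2},x_t$.

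The corollaries follow from general facts about network matrices, but direct proofs are short, so we include them.

**Corollary 3** *The matrix $C$ is totally unimodular.*

**Proof.** A square submatrix of $N$ either has a column with at most one nonzero entry, or has rows that sum to zero. In the first case we expand the determinant along that column, and in the second case it vanishes. By induction, every minor of $N$ is $0$ or $\pm1$. Since $\det B=\pm1$, the same holds for every maximal minor of $M=B^{-1}N$. Each minor of $C^{\top}$ equals such a maximal minor up to sign, as one sees by adjoining the identity columns of the rows it omits. ■

**Corollary 4** *If all $S_t$ and $D_{tq}$ are integers, then every solution of (2)–(4) is a convex combination of integral solutions. In particular, every vertex of the linear programming relaxation of SGHP is integral.*

**Proof.** Let $\xi=\pi B$ be a solution. Choose $\alpha$ uniformly from $[0,1)$ and replace each count $s$ by $\lfloor s+\alpha\rfloor$. The counts at time 0 remain zero. By (5) and (6), the system (2)–(4) consists of inequalities $s-s'\le k$ between counts, with $k$ an integer and each equation read as two inequalities. Such an inequality implies

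$$\lfloor s+\alpha\rfloor-\lfloor s'+\alpha\rfloor\le k.$$

So the rounded counts give, through (5), an integral solution. Only finitely many solutions arise in this way. Their expected value is $\xi$, because $\lfloor s+\alpha\rfloor$ has expected value $s$. ■

**Corollary 5** *With integral $S_t$ and $D_{tq}$ and rational objective coefficients, SGHP can be solved in polynomial time.*

**Proof.** For a rational linear program, one can in polynomial time find an optimal solution or establish infeasibility or unboundedness (Khachiyan's theorem; see [12, Chapter 13]). Apply this to the relaxation. By Corollary 4, SGHP is infeasible or unbounded exactly when the relaxation is.

Otherwise, let $\pi B$ be the optimal solution found. Every integral solution with positive weight in the convex combination above is also optimal. One of them is $\lfloor\pi\rfloor B$, since it occurs for all sufficiently small $\alpha$. ■

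## 4 Implementation

The substitution also gives the input for a network flow code, with no matrix operations. Take the ground holding costs, with $a,g\ge0$, and let all $S_t$ and $D_{tq}$ be nonnegative integers. Constraint (2) fixes $v_t$ at $V_t=S_1+\dots+S_t$, and the relaxation becomes

$$\text{Min}\ \ g\sum_t V_t+(a-g)\sum_t u_t-a\sum_{t,q}p_qw_{tq}\tag{7}$$

subject to

$$u_t-u_0\le V_t,\qquad u_{t-1}-u_t\le0,\qquad w_{tq}-u_t\le0,\qquad w_{tq}-w_{t-1,q}\le D_{tq}.\tag{8}$$

This program has an optimum, because $u=w=0$ is feasible and the cost (1) is nonnegative on the feasible set.

Its linear programming dual is an uncapacitated minimum cost flow problem with $T(Q+1)+1$ nodes and $2T(Q+1)$ arcs. Each inequality $s-s'\le k$ in (8) is an arc of cost $k$ from $s'$ to $s$. The net supply is $a-g$ at $u_t$ and $-ap_q$ at $w_{tq}$, for $t\ge1$, and it is $gT$ at the root. The optimal value of (7) is $g\sum_tV_t$ minus the minimum flow cost. Optimal node potentials, signed as in (8) and set to zero at the root, solve (7)–(8). By the proof of Corollary 5, it is then optimal to admit $x_t=\lfloor u_t\rfloor-\lfloor u_{t-1}\rfloor$ flights in period $t$.

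## 5 Acknowledgments

The model, the network and the five numbered results are due to Ball, Hoffman, Odoni and Rifkin [1]. The description of network matrices by tree paths goes back to Tutte, and the determinant induction in Corollary 3 is the classical argument for incidence matrices; see [12, Chapter 19]. Proving integrality by rounding with one common random threshold, as in Corollary 4, is a technique found in Bertsimas, Teo and Vohra [4].

## References

[1] Michael O. Ball, Robert Hoffman, Amedeo R. Odoni, and Ryan Rifkin. A Stochastic Integer Program with Dual Network Structure and Its Application to the Ground-Holding Problem. *Operations Research*, 51:167–171, 2003. Manuscript version dated March 27, 2000.

[2] John J. Bartholdi III, James B. Orlin, and H. Donald Ratliff. Cyclic Scheduling via Integer Programs with Circular Ones. *Operations Research*, 28:1074–1085, 1980.

[3] Dimitris Bertsimas and Sarah Stock Patterson. The Air Traffic Flow Management Problem with Enroute Capacities. *Operations Research*, 46:406–422, 1998.

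[4] Dimitris Bertsimas, Chungpiaw Teo, and Rakesh Vohra. On Dependent Randomized Rounding Algorithms. *Operations Research Letters*, 24:105–114, 1999.

[5] Michele Conforti, Marco Di Summa, Friedrich Eisenbrand, and Laurence A. Wolsey. Network Formulations of Mixed-Integer Programs. *Mathematics of Operations Research*, 34:194–209, 2009.

[6] Alexander S. Estes and Michael O. Ball. Equity and Strength in Stochastic Integer Programming Models for the Dynamic Single Airport Ground-Holding Problem. *Transportation Science*, 54, 2020. doi:10.1287/trsc.2020.0975.

[7] Robert L. Hoffman. *Integer Programming Models for Ground-Holding in Air Traffic Flow Management*. Ph.D. thesis, University of Maryland, 1997.

[8] Nan Kong, Andrew J. Schaefer, and Shabbir Ahmed. Totally Unimodular Stochastic Programs. *Mathematical Programming*, 138:1–13, 2013.

[9] Balázs Kotnyek and Octavio Richetta. Equitable Models for the Stochastic Ground-Holding Problem Under Collaborative Decision Making. *Transportation Science*, 40:133–146, 2006.

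[10] Octavio Richetta and Amedeo R. Odoni. Solving Optimally the Static Ground-Holding Policy Problem in Air Traffic Control. *Transportation Science*, 27:228–238, 1993.

[11] Ryan M. Rifkin. *The Static Stochastic Ground-Holding Problem*. Master's thesis, Massachusetts Institute of Technology, 1998.

[12] Alexander Schrijver. *Theory of Linear and Integer Programming*. John Wiley and Sons, Chichester, 1986.
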